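\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{abstraction}{Abstraction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\uG}{\overline{G}}
\newcommand{\lG}{\underline{G}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Value Estimation and Bid Shading Have Additive Costs\\ in Repeated First-Price Auctions}
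\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder in $T$ repeated first-price auctions (FPAs) has two things to learn: the value of winning, which is a treatment effect linear in $d$ features, and the distribution of the highest other bid (HOB). Given a black-box HOB estimator with errors $\delta_t$, Wen, Han and Zhou obtained regret $\tO(\sqrt{\Delta dT})$, where $\Delta=1+\sum_t\delta_t^2$. We show that the two costs add rather than multiply. With $D=d\log(e+T/d^2)$, an efficient algorithm has regret $O(\sqrt{DT}+\sum_t\delta_t)$, with no smoothness condition on the HOB. For $2\le d\le\sqrt T$ this is optimal up to a universal constant for every error sequence. It lowers the regret for linear HOBs from $\tO(d\sqrt T)$ to $\tO(\sqrt{dT})$. For i.i.d.\ HOBs and binary feedback, we find the minimax regret to be $\Theta(\sqrt{DT}+T^{2/3})$, below the rate $d^{1/3}T^{2/3}$ previously asserted to be optimal. The algorithm uses its own randomization as an instrumental variable, so that HOB errors can weaken the value signal but never bias it.
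\end{abstract}

\section{Introduction}

Display advertising is now sold mostly through first-price auctions (FPAs). A bidder in such an auction has to shade her bid below her value, by an amount that depends on the distribution of the highest other bid (HOB). The value is also unknown. A customer may buy without seeing the ad, so an impression is worth the difference between two potential outcomes, only one of which is observed \cite{WNC}.

Wen, Han and Zhou \cite{WHZ} formalized this problem as \emph{joint value estimation and bidding} (JVEB), with a treatment effect that is linear in $d$ features and an arbitrary baseline outcome. Their main theorem turns an HOB estimator of cumulative squared error $\Delta$ into a policy with regret $\tO(\sqrt{\Delta dT})$. The product $\Delta d$ arises because the estimated HOB distribution serves as a propensity score. Its error biases every value observation, which inflates a $d$-dimensional confidence set by the factor $\sqrt\Delta$.

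A coin flip between two bids avoids this bias, since the bidder knows the law of her own coin exactly. Building a low-regret policy on this observation meets two obstacles:
\begin{itemize}
\item The coin is informative only when the two bids have different winning probabilities. This difference is unknown, and making it large is expensive.
\item The right distance between the two bids depends on the error of the current value estimate, which is unknown as well.
\end{itemize}
We overcome both and obtain the following results, in which $D=d\log(e+T/d^2)$.
\begin{itemize}
\item \textbf{An additive plug-and-play bound:} HOB errors $\delta_t$ lead to regret $O(\sqrt{DT}+\sum_t\delta_t)$, which is at most $O(\sqrt{(D+\Delta)T})$. A lower bound matches this up to a constant for every error sequence.
\item \textbf{Weaker requirements on the HOB:} We need neither a bounded density nor a Bernstein-type error bound. Accuracy in the L\'evy metric is enough. In particular, linear HOBs with an arbitrary noise law admit regret $O(\sqrt{dT}\log T)$.
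\item \textbf{Partial feedback:} For i.i.d.\ HOBs, the minimax regret under binary feedback is $\Theta(\sqrt{DT}+T^{2/3})$. When the HOB is seen only after a loss, a case left open in \cite{WHZ}, the regret is $\tO(\sqrt{dT})$.
\item \textbf{Algorithmic insights:} The second difference of an optimistic surplus function controls three things: the cost of an experiment, its strength as an instrument, and the loss from a wrong value estimate. This leads to a decision rule that we call ``certify or probe.''
\end{itemize}
Our policy randomizes its bids, unlike the full-information policy of \cite{WHZ}. All bounds include the cost of doing so.

\subsection{Related Work}

\paragraph{Bidding in FPAs.} With known values and i.i.d.\ HOBs, the regret is of order $T^{2/3}$ under binary feedback \cite{KL,BGMMS} and $\sqrt T$ under censored feedback \cite{HWZ}, up to logarithms. Linear HOB models were studied in \cite{BFG}. Our HOB estimators borrow interval splitting from \cite{HWZ}, the confidence radii of \cite{AB}, and uniform exploration followed by binning from \cite{TGMP,HWYZZ}.

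\paragraph{Unknown valuation.} Values that are revealed upon winning are treated in \cite{WPR,CCCFL}. For values that are treatment effects, the closest work is \cite{WHZ}, whose model and black-box viewpoint we adopt. Two later papers build on it. The first \cite{WHHYZ} proves $\tO(\sqrt{dT})$ regret for second-price auctions with i.i.d.\ HOBs. It already allows general error widths and some atoms, but the squared HOB errors still inflate the confidence radius for the value. The second \cite{HWYZZ} adds budget and return-on-spend constraints to FPAs with linear HOBs, assuming i.i.d.\ contexts and a Lipschitz noise CDF. We know of no earlier additive bound for JVEB in FPAs. The logarithm in our lower bound comes from the multiscale construction of Li, Wang and Zhou \cite{LWZ} for linear bandits.

\paragraph{Causal inference and bandits.} Using randomized bids as instruments was proposed by Lewis and Wong \cite{LW}. Bandits with instruments appear in \cite{Kallus,DVB}, and centering a randomized action to cancel a baseline is the basis of semiparametric bandits \cite{GTMK,KWS}. Our parameter update is an online Newton step \cite{HAK} with the projection of \cite{LACL}. Our experiment probabilities are a form of inverse gap weighting \cite{AL,FR}, and sampling an action because its width is large goes back to \cite{Auer}. What we add is the selection and certification of the instrument from an inexact HOB model, at an additive cost.

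\subsection{Notations}
We write $y_+=\max\{y,0\}$ and $\|x\|_A^2=x^\top Ax$. The history before round $t$ is $\F_t$, and $\E_t=\E[\,\cdot\mid\F_t]$. Constants in $O,\Omega,\Theta$ are universal, and $\tO$ also hides logarithms. Throughout, $T\ge3$ and
\[
D=d\log(e+T/d^2).
\]
Considering $d\le T^{1/4}$ and $d>T^{1/4}$ separately shows that $\log T=O(D)$. For an integer $N\ge1$, the bid grid is $\B=\{0,1/N,\dots,1\}$.

\subsection{Organization}
Section~\ref{sec:main} gives the model and the theorems. Section~\ref{sec:full} develops the algorithm and applies it to full-information feedback. Section~\ref{sec:partial} treats partial feedback, and Section~\ref{sec:conc} lists open questions. The appendices prove the lemmas and the lower bounds.

\section{Problem Formulation and Main Results}\label{sec:main}

Table~\ref{tab} compares the guarantees of this section with those of \cite{WHZ}.

\begin{table}[ht]
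\centering
\caption{Regret bounds. Entries with $\Theta$ are minimax rates for $2\le d\le\sqrt T$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Feedback & HOB model & \cite{WHZ} & This paper\\
\midrule
Full & black box & $\tO(\sqrt{\Delta dT})$ & $\Theta(\sqrt{DT}+\sum_t\delta_t)$\\
 & i.i.d. & $\tO(\sqrt{dT})$ & $\Theta(\sqrt{DT})$\\
 & linear & $\tO(d\sqrt T)$ & $O(\sqrt{dT}\log T)$\\
\midrule
Binary & black box & $\tO(\sqrt{\Delta dT}+\xi T)$ & $O(\sqrt{(D+\Delta)T}+\xi T)$\\
 & i.i.d. & $\tO(d^{1/3}T^{2/3})$ & $\Theta(\sqrt{DT}+T^{2/3})$\\
 & linear, $L$-Lipschitz & none & $O(Ld^{1/3}T^{2/3}\log T)$\\
\midrule
Censored & i.i.d. & none & $O(\sqrt{DT}+\sqrt{T\log^3T})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{JVEB Formulation}

Contexts $x_1,\dots,x_T$ in the unit ball of $\R^d$ are fixed in advance; random contexts are handled by conditioning on them. In round $t$ the bidder sees $x_t$ and bids $b_t\in[0,1]$. The HOB $M_t\in(0,1]$ has CDF $G_t$, and the potential outcomes are $v_{t,1},v_{t,0}\in[0,1]$. The bidder observes
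\[
W_t=\mathbf 1[b_t\ge M_t],\qquad Y_t=W_tv_{t,1}+(1-W_t)v_{t,0},
\]
and earns $Y_t-W_tb_t$. We keep the first three assumptions of \cite{WHZ}.

\begin{assumption}[Linear model]\label{a1}
$v_t:=\E[v_{t,1}-v_{t,0}]=\theta_*^\top x_t$ for an unknown $\theta_*$ with $\|\theta_*\|_2\le1$.
\end{assumption}
\begin{assumption}[Unconfoundedness]\label{a2}
$v_{t,1}-v_{t,0}$ is independent of $M_t$.
\end{assumption}
\begin{assumption}[Independence over time]\label{a3}
The triples $(v_{t,1},v_{t,0},M_t)$, $t\le T$, are independent.
\end{assumption}

These are in force throughout. Of the bounded-density assumption in \cite{WHZ} we retain only its consequence $G_t(0)=0$, that is, a zero bid loses. The regret of a policy $\pi$ on an instance is
\[
R(\pi)=\E\sum_{t=1}^T\Big(\sup_{b\in[0,1]}G_t(b)(v_t-b)-G_t(b_t)(v_t-b_t)\Big).
\]
Each round contributes at most $2$. Our upper bounds are uniform over instances.

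\subsection{HOB Modeling and Estimation}

After round $t$, the HOB $M_t$ is revealed always (\emph{full-information} feedback), only when $W_t=0$ (\emph{censored}, or semi-transparent, feedback), or never (\emph{binary} feedback). We access the HOB distribution through one of two oracles. Their outputs are computed from the past observations and $x_t$.

\begin{abstraction}[Uniform oracle]\label{abs1}
In each round $t$ the oracle returns a CDF $\hG_t$ on $\R$ and a number $\delta_t\in[0,1]$ such that, with probability at least $1-1/T$,
\[
\hG_t(b-\delta_t)-\delta_t\le G_t(b)\le\hG_t(b+\delta_t)+\delta_t\qquad\text{for all }b\in[0,1].
\]
\end{abstraction}

This is weaker than $\|\hG_t-G_t\|_\infty\le\delta_t$. The first oracle of \cite{WHZ} requires
\begin{equation}\label{eq:bern}
|\hG_t(b)-G_t(b)|\le\delta_t\sqrt{G_t(b)(1-G_t(b))}+\delta_t^2 ,
\end{equation}
so it implements Abstraction~\ref{abs1} with radius $\min\{1,\frac32\delta_t\}$.

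\begin{abstraction}[Bid-dependent oracle]\label{abs2}
In each round $t$ the oracle returns functions $\hG_t,\delta_t:\B\to[0,1]$ such that, with probability at least $1-1/T$, $|\hG_t(b)-G_t(b)|\le\delta_t(b)$ for all $b\in\B$. The function $\hG_t$ need not be monotone.
\end{abstraction}

\subsection{Main Results}

\subsubsection{Full-information HOB Feedback}

\begin{theorem}[Upper bound I]\label{thm1}
Given Abstraction~\ref{abs1}, there is a policy with
\[
R(\pi)=O\Big(\sqrt{DT}+\E\sum_{t=1}^T\delta_t\Big).
\]
If the bidder receives only the estimates $\hG_t$ and one number $\Delta\ge\E\sum_t\|\hG_t-G_t\|_\infty^2$, there is a policy with $R(\pi)=O(\sqrt{(D+\Delta)T})$.
\end{theorem}

Since $\sum_t\delta_t\le\sqrt{T\sum_t\delta_t^2}$, this improves the main theorem of \cite{WHZ} by at least a factor of order $\sqrt{\min\{d,\Delta\}}$. Nothing more can be gained, even under the stronger hypotheses made there.

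\begin{theorem}[Lower bound]\label{thm2}
Let $2\le d\le\sqrt T$ and fix any $\delta_1,\dots,\delta_T\in[0,1]$. For every policy with full-information feedback, there are an instance with $40$-Lipschitz CDFs $G_t$ and an oracle that always satisfies both \eqref{eq:bern} and Abstraction~\ref{abs1}, for which
\[
R(\pi)=\Omega\Big(\sqrt{DT}+\sum_{t=1}^T\delta_t\Big).
\]
The bound $\Omega(\sqrt{DT})$ holds already for i.i.d.\ HOBs with a known distribution.
\end{theorem}

\paragraph{I.i.d.\ HOBs.} By the DKW inequality (Lemma~\ref{lem:conc}), the empirical CDF has $\delta_t=O(\sqrt{\log T/t})$. As $\log T=O(D)$, the regret is $O(\sqrt{DT})$, which matches Theorem~\ref{thm2}.

\paragraph{Linear HOBs.} Suppose that $M_t=\varphi_*^\top x_t+\nu_t$, where $\|\varphi_*\|_2\le1$ and the $\nu_t$ are i.i.d.\ with mean zero and CDF $Q$. Both $\varphi_*$ and $Q$ are unknown.

\begin{corollary}\label{cor1}
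For linear HOBs with arbitrary $Q$ and full-information feedback, there is a policy with $R(\pi)=O(\sqrt{dT}\log T)$.
\end{corollary}

The bound $\tO(d\sqrt T)$ of \cite{WHZ} needs conditions on $Q'$ and $Q''$, whereas here $Q$ may have atoms. Corollary~\ref{cor1} is optimal up to a logarithmic factor for $3\le d\le\sqrt T$ (Remark~\ref{rem:lin}).

\subsubsection{Binary and Censored HOB Feedback}

\begin{theorem}[Upper bound II]\label{thm3}
Given Abstraction~\ref{abs2}, under any of the three feedback types, there is a policy with
\[
R(\pi)=O\Big(\sqrt{DT}+\frac TN+\E\sum_{t=1}^T\delta_t(b_t)\Big).
\]
\end{theorem}

The second oracle of \cite{WHZ} satisfies \eqref{eq:bern} with a bid-dependent $\delta_t(b)$ and an extra bias $\xi$, after $T_0$ burn-in rounds. There $\Delta$ bounds $\sum_t\delta_t(b_t)^2$ along every trajectory. Take $N=\lceil\sqrt T\rceil$, with radius $1$ during the burn-in and $\min\{1,\frac32\delta_t(b)+\xi\}$ afterwards. Theorem~\ref{thm3} then gives $O(T_0+\sqrt{(D+\Delta)T}+\xi T)$ in place of their $\tO(T_0+\sqrt{\Delta dT}+\xi T)$.

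\begin{theorem}[I.i.d.\ HOBs]\label{thm4}
Suppose the HOBs are i.i.d.\ with an arbitrary unknown CDF.
\begin{enumerate}
\item[(a)] Under binary feedback, there is a policy with $R(\pi)=O(\sqrt{DT}+T^{2/3})$. This is the minimax rate when $2\le d\le\sqrt T$.
\item[(b)] Under censored feedback, there is a policy with $R(\pi)=O(\sqrt{DT}+\sqrt{T\log^3T})$. This is the minimax rate when $\log^2T\le d\le\sqrt T$.
\end{enumerate}
\end{theorem}

It is remarked in \cite{WHZ}, without a detailed proof, that splitting the horizon into $d$ subproblems gives a lower bound $\Omega(d^{1/3}T^{2/3})$ in case (a). Theorem~\ref{thm4} rules this out: for $d=T^{1/4}$ the regret is $O(T^{2/3})$ rather than $T^{3/4}$. The subproblems share one HOB distribution, which has to be learned only once.

\begin{corollary}\label{cor2}
For linear HOBs and binary feedback, if $Q$ is $L$-Lipschitz for a known $L\ge1$, there is a policy with $R(\pi)=O(Ld^{1/3}T^{2/3}\log T)$.
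\end{corollary}

\section{Full-information HOB Feedback}\label{sec:full}

This section proves Theorem~\ref{thm1}. Outside the oracle, the algorithm uses only the observations $(x_t,W_t,Y_t)$, so its analysis will also serve in Section~\ref{sec:partial}.

\subsection{Instrumental Score}

Let $\hv_t\in[-1,1]$ be the current value estimate and let $\eps_t=v_t-\hv_t\in[-2,2]$ be its error. Consider two bids $b_t^\pm$, a probability $p_t$ and a weight $\kappa_t\ge0$. All of these are $\F_t$-measurable. The bidder draws $Z_t\in\{-1,0,1\}$, giving probability $p_t/2$ to each of $\pm1$, and bids $b_t^\pm$ when $Z_t=\pm1$. Her score is
\begin{equation}\label{eq:score}
g_t=\kappa_tZ_t(Y_t-W_t\hv_t).
\end{equation}

\begin{lemma}[Moments of the score]\label{lem:score}
$\E_t[g_t]=\frac12p_t\kappa_t\big(G_t(b_t^+)-G_t(b_t^-)\big)\eps_t$ and $\E_t[g_t^2]\le4p_t\kappa_t^2$.
\end{lemma}

The score has mean zero at the true value, however poor the HOB estimate is. We need the HOB oracle only for a lower bound on the \emph{strength} $G_t(b_t^+)-G_t(b_t^-)$.

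\begin{remark}
Assumption~\ref{a2} lets the baseline depend on the HOB, and then inverse propensity weighting can be biased even for known $G_t$. If $v_{t,1}=v_{t,0}=M_t$ is uniform on $(0,1]$, the treatment effect is zero, but $W_tY_t/b-(1-W_t)Y_t/(1-b)$ has mean $-1/2$ for every bid $b\in(0,1)$. Lemma~\ref{lem:score} covers this case.
\end{remark}

\subsection{Bands and Surplus Functions}

A \emph{band} is an $\F_t$-measurable pair of functions $\lG_t\le\uG_t$ from $\B$ to $[0,1]$, both equal to $0$ at $b=0$ and to $1$ at $b=1$. Formulas for bands given below refer to the interior grid points. We do not assume that the band contains $G_t$, and we record the violation
\[
\zeta_t(b)=\operatorname{dist}\big(G_t(b),[\lG_t(b),\uG_t(b)]\big).
\]
A \emph{bid rule} is an $\F_t$-measurable map $\beta_t:[-4,4]\to\B$ with $\beta_t(u)\le u_+$. It says what to bid if the value were $u$. We use two such rules. The \emph{optimistic} rule takes the smallest maximizer of $\uG_t(b)(u-b)$, and the \emph{pessimistic} rule takes that of $\lG_t(b)(u-b)$. Define the optimistic surplus and the width by
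\[
U_t(y)=\max_{b\in\B}\uG_t(b)(y-b),\qquad w_t(u)=U_t(u)-\lG_t(\beta_t(u))\,(u-\beta_t(u)).
\]
The function $U_t$ is convex, nondecreasing and $1$-Lipschitz on $\R$, with $(y-1)_+\le U_t(y)\le y_+$. For $b=\beta_t(u)$ and any $q\in[\lG_t(b),\uG_t(b)]$,
\begin{equation}\label{eq:line}
q(y-b)\le U_t(y)\quad\text{for all }y\in\R,\qquad\qquad q(u-b)\ge U_t(u)-w_t(u).
\end{equation}
The first inequality uses $q\le\uG_t(b)$ if $y\ge b$, and $U_t\ge0$ otherwise. It implies $w_t\ge0$. The second holds because either $u\ge b$, or $b=0$ and $q=0$.

At distance $s\ge0$ from the estimate, set
\[
c_t(s)=U_t(\hv_t+s)+U_t(\hv_t-s)-2U_t(\hv_t),\qquad \omega_t(s)=w_t(\hv_t+s)+w_t(\hv_t-s),
\]
the latter for $s\le3$. The properties of $U_t$ show that
\begin{equation}\label{eq:c}
c_t\text{ is nondecreasing},\qquad 0\le c_t(s)\le s,\qquad c_t(3)\ge2-|\hv_t|\ge1 .
\end{equation}

\begin{lemma}[Curvature certifies strength]\label{lem:strength}
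For $s\in(0,3]$ and $b^\pm=\beta_t(\hv_t\pm s)$,
\[
G_t(b^+)-G_t(b^-)\ge\frac{c_t(s)-\omega_t(s)}{s}-\zeta_t(b^+)-\zeta_t(b^-).
\]
\end{lemma}

\subsection{``Certify or Probe''}

Fix $\eta\in(0,1]$, which sets the budget for experiments in each round. The \emph{scales} are $3,1,\frac13,\dots,3^{-J}$, where $J=\lceil\log_3(1/\eta)\rceil$. A scale $s$ is \emph{regular} if $c_t(3s)\le9c_t(s)$. By \eqref{eq:c}, the scale $3$ is always regular. A regular scale is
\begin{itemize}
\item \emph{certified} if $c_t(s)\ge\max\{2\omega_t(s),\eta\}$;
\item \emph{uncertain} if $c_t(s)<2\omega_t(s)$.
\end{itemize}
Any other regular scale has $c_t(s)<\eta$.

At a regular scale, bidding as if the value were $\hv_t\pm s$ adds $O(c_t(s))$ to our bound on the loss. A certified scale gives an instrument of strength $c_t(s)/(2s)$ when the band is valid, and we can afford it with probability about $\eta/c_t(s)$. An uncertain scale may give a useless instrument. Its cost, however, is at most a constant times the oracle's width at the bids involved. We can therefore probe it with constant probability and charge the loss to HOB estimation.

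The next lemma shows that one scale of each kind handles every possible size of the value error. Let $K_t$ be the maximum of $c_t(s)/s^2$ over certified scales and $\bar\omega_t$ the maximum of $\omega_t(s)$ over uncertain scales, with $\max\varnothing=0$.

\begin{lemma}[Two scales suffice]\label{lem:env}
For all $y\in[0,2]$, $\;c_t(3y)\le9\eta+18\bar\omega_t+81K_ty^2$.
\end{lemma}

\subsection{Master Algorithm}

\begin{algorithm}[ht]
\caption{Bidding with certified instruments}\label{alg}
\DontPrintSemicolon
\textbf{Input:} grid size $N$, parameter $\eta\in(0,1]$, a source of bands and bid rules.\;
\textbf{Initialize:} $A_0=dI$ and $\widetilde\theta_1=0$.\;
\For{$t=1$ \KwTo $T$}{
Observe $x_t$ and obtain $(\lG_t,\uG_t,\beta_t)$.\;
Let $\theta_t$ minimize $\|\theta-\widetilde\theta_t\|_{A_{t-1}}$ subject to $|\theta^\top x_t|\le1$, and set $\hv_t=\theta_t^\top x_t$.\;
Let $s_t^{\rm u}$ be an uncertain scale maximizing $\omega_t(s)$, or $0$ if there is none.\;
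Let $s_t^{\rm c}$ be a certified scale maximizing $c_t(s)/s^2$, and set $p_t=\eta/(2c_t(s_t^{\rm c}))$ and $\kappa_t=c_t(s_t^{\rm c})/(2s_t^{\rm c})$. If there is none, set $s_t^{\rm c}=p_t=\kappa_t=0$.\;
Draw a uniform sign $\sigma_t$ and, using independent randomness, set
$(u_t,Z_t)=\begin{cases}(\hv_t+\sigma_ts_t^{\rm c},\ \sigma_t)&\text{with probability }p_t,\\ (\hv_t+\sigma_ts_t^{\rm u},\ 0)&\text{with probability }1/2,\\ (\hv_t,\ 0)&\text{with probability }1/2-p_t.\end{cases}$\;
Bid $b_t=\beta_t(u_t)$, observe $(W_t,Y_t)$, and compute $g_t$ by \eqref{eq:score}.\;
Set $A_t=A_{t-1}+\frac12p_t\kappa_t^2x_tx_t^\top$ and $\widetilde\theta_{t+1}=\theta_t+g_tA_t^{-1}x_t$.\;
}
\end{algorithm}

Algorithm~\ref{alg} combines this decision rule with a Newton update. Note that $p_t,\kappa_t\le\frac12$ and that $A_t$ is $\F_t$-measurable. Apart from computing the band, a round takes $O(d^2+N\log(3/\eta))$ operations.

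Let $b_t^\circ$ be the smallest maximizer of $G_t(b)(v_t-b)$ over $\B$. It is deterministic. The bands enter the analysis through three quantities:
\[
\cW=\E\sum_tw_t(u_t),\qquad \cV=\E\sum_t\zeta_t(b_t)^2,\qquad \cV^\circ=\E\sum_t\zeta_t(b_t^\circ).
\]

\begin{lemma}[Value estimation]\label{lem:ons}
$\E\sum_tp_t\kappa_t^2\eps_t^2\le36D+64\cV$.
\end{lemma}

The widths do not appear in Lemma~\ref{lem:ons}, which is why the final bound is additive. The same weighted error also controls the loss.

\begin{lemma}[Loss in one round]\label{lem:round}
\[
\E_t\big[U_t(v_t)-G_t(b_t)(v_t-b_t)\big]\le23\eta+182\,\E_t[w_t(u_t)]+\frac{1296}{\eta}p_t\kappa_t^2\eps_t^2+2\,\E_t[\zeta_t(b_t)].
\]
\end{lemma}

\subsection{Regret Upper Bound}

\begin{theorem}[Upper bound of Algorithm~\ref{alg}]\label{thm:master}
For any bands and bid rules,
\[
R(\pi)=O\Big(\eta T+\frac{D+\cV}{\eta}+\cW+\cV^\circ+\frac TN\Big).
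\]
In particular, if $\cV\le V$ for a known number $V$, the choice $\eta=\min\{1,\sqrt{(D+V)/T}\}$ gives
\begin{equation}\label{eq:master}
R(\pi)=O\big(\sqrt{(D+V)T}+\cW+\cV^\circ+T/N\big).
\end{equation}
\end{theorem}

\begin{proof}
A bid above $v_t$ is no better than the bid $0$. Rounding a bid $b\le v_t$ up to the grid loses at most $1/N$. Since $b_t^\circ\le(v_t)_+$, we get
\[
\sup_bG_t(b)(v_t-b)\le G_t(b_t^\circ)(v_t-b_t^\circ)+1/N\le U_t(v_t)+\zeta_t(b_t^\circ)+1/N .
\]
Now sum Lemma~\ref{lem:round} over $t$, apply Lemma~\ref{lem:ons}, and use $2\zeta\le\eta+\zeta^2/\eta$. This proves the first claim, and hence \eqref{eq:master} when $D+V\le T$. Otherwise \eqref{eq:master} follows from $R(\pi)\le2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $N=\lceil\sqrt T\rceil$, the pessimistic rule, and
\[
\lG_t(b)=\big(\hG_t(b-\delta_t)-\delta_t\big)_+,\qquad \uG_t(b)=\min\{1,\hG_t(b+\delta_t)+\delta_t\}.
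\]
In each round $\zeta_t\equiv0$ with probability at least $1-1/T$, so $\cV,\cV^\circ\le1$.

We claim that $w_t(u)\le10\delta_t+1/N$. Let $b$ be the smallest maximizer in the definition of $U_t(u)$. If $b=0$, then $U_t(u)=w_t(u)=0$. Otherwise $0<b\le u\le4$. Let $b'$ be the smallest grid point that is at least $\min\{b+2\delta_t,1\}$. Then $\lG_t(b')\ge\uG_t(b)-2\delta_t$, and therefore
\[
\lG_t(b')(u-b')\ge\lG_t(b')(u-b)-2\delta_t-1/N\ge U_t(u)-10\delta_t-1/N .
\]
The pessimistic rule does at least as well as $b'$, which proves the claim. The first bound now follows from \eqref{eq:master}.

For the second bound, take $\lG_t=\uG_t=\hG_t$. Then $\cW=0$, $\cV\le\Delta$ and $\cV^\circ\le\sqrt{\Delta T}$, and \eqref{eq:master} applies with $V=\Delta$.
\end{proof}

\section{Binary and Censored HOB Feedback}\label{sec:partial}

Under partial feedback the band may be wide at bids that have seldom been tried. Theorem~\ref{thm:master} charges only the widths along the realized trajectory, so the algorithm needs no change.

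\subsection{Analysis under the Generic Abstraction}

For any band, the optimistic rule satisfies
\begin{equation}\label{eq:opt}
w_t(u_t)=\big(\uG_t(b_t)-\lG_t(b_t)\big)(u_t-b_t)\le4\big(\uG_t(b_t)-\lG_t(b_t)\big).
\end{equation}
We use this rule throughout the section.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Use the band $[\hG_t(b)-\delta_t(b),\hG_t(b)+\delta_t(b)]\cap[0,1]$. Then $\cV,\cV^\circ\le1$, and $\cW\le8\,\E\sum_t\delta_t(b_t)$ by \eqref{eq:opt}. Apply \eqref{eq:master}.
\end{proof}

\subsection{Oracle Implementations for i.i.d.\ HOBs}

Let $G$ be the common CDF.

\paragraph{Binary feedback.} Take $N=\lceil T^{1/3}\rceil$. The band at an untried bid is $[0,1]$. At a bid submitted $n\ge1$ times, it consists of the points of $[0,1]$ whose distance from the empirical winning frequency is at most
\[
\rho_n=\sqrt{\frac{2\log(e+N^2/n)}{n}}+\frac1N .
\]
This band is too narrow to hold with high probability. Theorem~\ref{thm:master} tolerates its violations, and this saves a logarithmic factor.

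\begin{lemma}[Binary band]\label{lem:bin}
This band has $\cW=O(N^2+T/N)$, $\cV=O(N)$ and $\cV^\circ=O(T/N)$.
\end{lemma}

\paragraph{Censored feedback.} Take $N=\lceil\sqrt T/\log T\rceil$ and $\ell=\log(2(N+1)^2T^2)$. For $a\in\B$, let $n_t(a)$ count the rounds $\tau<t$ with $b_\tau\le a$. For grid points $a<a'$, the event $\{a<M_\tau\le a'\}$ is observable in those rounds. Let $\widehat P_t(a,a')$ be its frequency among them. Let $\mathcal C_t$ be the set of nondecreasing $F:\B\to[0,1]$ with $F(0)=0$, $F(1)=1$ and
\begin{equation}\label{eq:cens}
\big|\widehat P_t(a,a')-(F(a')-F(a))\big|\le\sqrt{\frac{2\ell\,(F(a')-F(a))}{n_t(a)}}+\frac{\ell}{n_t(a)}
\end{equation}
for all $a<a'$ with $n_t(a)\ge1$. The band is given by the pointwise minimum and maximum over $\mathcal C_t$, or is $[0,1]$ if $\mathcal C_t$ is empty. Each constraint confines one increment of $F$ to an interval, so the band is computable by linear programming.

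\begin{lemma}[Censored band]\label{lem:cens}
This band has $\cW=O(\sqrt{T\log^3T})$ and $\cV,\cV^\circ\le1$.
\end{lemma}

\subsection{End-to-end Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm4}]
By Lemma~\ref{lem:bin} and \eqref{eq:master}, the regret in (a) is
\[
O\big(\sqrt{(D+N)T}+N^2+T/N\big)=O\big(\sqrt{DT}+T^{2/3}\big).
\]
Lemma~\ref{lem:cens} gives the upper bound in (b) in the same way. The lower bound $\Omega(\sqrt{DT})$ of Theorem~\ref{thm2} applies to both feedback types. It matches (b) when $d\ge\log^2T$, because then $\log^3T=O(D)$. The remaining term $\Omega(T^{2/3})$ in (a) is known \cite{KL,BGMMS}, and Appendix~\ref{app:kl} recalls its proof in our model.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

Not knowing the causal value of an impression adds a term of order $\sqrt{DT}$ to the cost of estimating the competition. This settles the plug-and-play regret and the i.i.d.\ binary-feedback regret up to constants for $2\le d\le\sqrt T$. Logarithmic gaps remain for linear HOBs under full information and for censored feedback in low dimension. We do not claim that the dependence on $d$ in Corollary~\ref{cor2} is optimal. It would also be useful to attain the bound of Theorem~\ref{thm1} with no prior information about the oracle's errors.

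\begin{thebibliography}{99}\small
\bibitem{AL} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem{BFG} A. Badanidiyuru, Z. Feng and G. Guruganesh. Learning to bid in contextual first price auctions. ACM Web Conference, 2023.
\bibitem{BGMMS} S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni and J. Schneider. Contextual bandits with cross-learning. \emph{Mathematics of Operations Research}, 48, 2023.
\bibitem{CCCFL} N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. The role of transparency in repeated first-price auctions with unknown valuations. STOC, 2024.
\bibitem{DVB} R. Della Vecchia and D. Basu. Stochastic online instrumental variable regression: regrets for endogeneity and bandit feedback. arXiv:2302.09357.
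\bibitem{FR} D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{GTMK} K. Greenewald, A. Tewari, S. Murphy and P. Klasnja. Action centered contextual bandits. NeurIPS, 2017.
\bibitem{HWZ} Y. Han, T. Weissman and Z. Zhou. Optimal no-regret learning in repeated first-price auctions. \emph{Operations Research}, 73(1), 2025.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem{HWYZZ} Z. Hu, Y. Wen, Y. Yao, J. Zhang and Z. Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448.
\bibitem{Kallus} N. Kallus. Instrument-armed bandits. ALT, 2018.
\bibitem{KL} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.
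\bibitem{KWS} A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
\bibitem{LW} R. Lewis and J. Wong. Incrementality bidding and attribution. 2018. arXiv:2208.12809.
\bibitem{LWZ} Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
\bibitem{LACL} H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
\bibitem{TGMP} M. Tullii, S. Gaucher, N. Merlis and V. Perchet. Improved algorithms for contextual dynamic pricing. NeurIPS, 2024.
\bibitem{WNC} C. Waisman, H. Nair and C. Carrion. Online causal inference for advertising in real-time bidding auctions. arXiv:1908.08600.
\bibitem{WPR} J. Weed, V. Perchet and P. Rigollet. Online learning in repeated auctions. COLT, 2016.
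\bibitem{WHZ} Y. Wen, Y. Han and Z. Zhou. Joint value estimation and bidding in repeated first-price auctions. arXiv:2502.17292.
\bibitem{WHHYZ} Y. Wen, Z. Hu, Y. Han, Y. Yao and Z. Zhou. The (marginal) value of a search ad: an online causal framework for repeated second-price auctions. arXiv:2605.01756.
\end{thebibliography}

\appendix

\section{Proofs of Main Lemmas}

We drop the index $t$ in arguments that concern a single round.

\subsection{Proof of Lemma~\ref{lem:score}}
We have $Y_t-W_t\hv_t=v_{t,0}+W_t(v_{t,1}-v_{t,0}-\hv_t)$. By Assumption~\ref{a3}, the triple of round $t$ is independent of $(\F_t,Z_t,b_t)$. Assumptions~\ref{a1} and~\ref{a2} then give
\[
\E[Y_t-W_t\hv_t\mid\F_t,Z_t,b_t]=\E[v_{t,0}]+G_t(b_t)\eps_t .
\]
Multiply by $\kappa_tZ_t$ and average over $Z_t$. The baseline cancels, which gives the mean. The second moment follows from $|Y_t-W_t\hv_t|\le2$ and $\E_t[Z_t^2]=p_t$. \qed

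\subsection{Proof of Lemma~\ref{lem:strength}}
Let $q^\pm$ be the point of the band at $b^\pm$ closest to $G(b^\pm)$. In \eqref{eq:line}, subtract the first inequality at $y=\hv$ from the second at $u=\hv\pm s$. This gives
\[
\pm s\,q^\pm\ge U(\hv\pm s)-U(\hv)-w(\hv\pm s).
\]
Adding the two cases yields $s(q^+-q^-)\ge c(s)-\omega(s)$. Finally, $|q^\pm-G(b^\pm)|=\zeta(b^\pm)$. \qed

\subsection{Proof of Lemma~\ref{lem:env}}
If $y\le\eta$, then $c(3y)\le3\eta$ by \eqref{eq:c}. Otherwise let $s_0$ be the smallest scale with $s_0\ge y$. Since $3^{-J}\le\eta<y$, we have $s_0<3y$. Let $s$ be the smallest regular scale with $s\ge s_0$. We claim that
\[
c(3y)\le c(3s_0)\le9s_0^2\,\frac{c(s)}{s^2}.
\]
If $s=s_0$, this is regularity. If $s>s_0$, every scale $r$ with $3s_0\le r<s$ is irregular, which means $c(r)/r^2<c(3r)/(3r)^2$. Chaining these inequalities gives $c(3s_0)/(3s_0)^2\le c(s)/s^2$, as claimed.

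If $s$ is certified, the right-hand side is at most $81Ky^2$. Otherwise we bound it by $9c(s)$. This is at most $18\bar\omega$ if $s$ is uncertain, and at most $9\eta$ in the remaining case. \qed

\subsection{Proof of Lemma~\ref{lem:ons}}
Put $a_t=p_t\kappa_t^2\le\frac18$, $b_t^\pm=\beta_t(\hv_t\pm s_t^{\rm c})$ and $\bar\zeta_t=\zeta_t(b_t^+)+\zeta_t(b_t^-)$. Suppose a certified scale exists. Lemma~\ref{lem:strength} then gives $G_t(b_t^+)-G_t(b_t^-)\ge\kappa_t-\bar\zeta_t$. Also,
\[
\E_t[\zeta_t(b_t)^2]\ge\tfrac12p_t\big(\zeta_t(b_t^+)^2+\zeta_t(b_t^-)^2\big)\ge\tfrac14p_t\bar\zeta_t^2 .
\]
Using Lemma~\ref{lem:score}, $\kappa_t\bar\zeta_t\le\frac14\kappa_t^2+\bar\zeta_t^2$ and $\eps_t^2\le4$, we obtain
\begin{equation}\label{eq:drift}
2\eps_t\E_t[g_t]\ge p_t\kappa_t(\kappa_t-\bar\zeta_t)\eps_t^2\ge\tfrac34a_t\eps_t^2-16\,\E_t[\zeta_t(b_t)^2].
\end{equation}
If no scale is certified, then $g_t=a_t=0$ and \eqref{eq:drift} is trivial.

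Let $\Phi_t=\|\widetilde\theta_{t+1}-\theta_*\|_{A_t}^2$, so that $\Phi_0\le d$. The convex set $\{\theta:|\theta^\top x_t|\le1\}$ contains $\theta_*$. Hence $\|\theta_t-\theta_*\|^2_{A_{t-1}}\le\Phi_{t-1}$, and expanding the update gives
\[
\Phi_t\le\Phi_{t-1}+\tfrac12a_t\eps_t^2-2g_t\eps_t+g_t^2\|x_t\|_{A_t^{-1}}^2 .
\]
Since $A_t$ is $\F_t$-measurable, \eqref{eq:drift} and Lemma~\ref{lem:score} imply
\[
\E_t[\Phi_t]\le\Phi_{t-1}-\tfrac14a_t\eps_t^2+16\,\E_t[\zeta_t(b_t)^2]+4a_t\|x_t\|_{A_t^{-1}}^2 .
\]
Lemma~\ref{lem:ell} with $\lambda=d$ and $z_t=\sqrt{a_t/2}\,x_t$ shows that $\sum_ta_t\|x_t\|^2_{A_t^{-1}}\le2D$. Summing over $t$ and using $\Phi_T\ge0$, we conclude that
\[
\tfrac14\,\E\sum_ta_t\eps_t^2\le d+16\cV+8D\le9D+16\cV .
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
Fix a realization $u=\hv+z$ and let $b=\beta(u)$. Let $q$ be the point of the band at $b$ closest to $G(b)$. By \eqref{eq:line},
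\[
q(v-b)=2q(u-b)-q(2u-v-b)\ge2U(u)-2w(u)-U(2u-v).
\]
Choose a subgradient $\lambda$ of $U$ at $\hv$ and set $H(y)=U(\hv+y)-U(\hv)-\lambda y$. Then $0\le H(y)\le H(y)+H(-y)=c(|y|)$. Since $|2z-\eps|\le3\max\{|z|,|\eps|\}$,
\[
U(v)+U(2u-v)-2U(u)=H(\eps)+H(2z-\eps)-2H(z)\le2c(3|\eps|)+c(3|z|).
\]
Together with $|v-b|\le2$, the last two displays give
\begin{equation}\label{eq:point}
U(v)-G(b)(v-b)\le2c(3|\eps|)+c(3|z|)+2w(u)+2\zeta(b).
\end{equation}
We now average over $u$. Each of $s^{\rm u}$ and $s^{\rm c}$ is regular or zero, so
\[
\E_t[c(3|z|)]\le\tfrac92c(s^{\rm u})+9p\,c(s^{\rm c})\le9\bar\omega+\tfrac92\eta .
\]
Lemma~\ref{lem:env} gives $2c(3|\eps|)\le18\eta+36\bar\omega+162K\eps^2$. The points $\hv\pm s^{\rm u}$ each have probability at least $\frac14$, so $\bar\omega\le4\,\E_t[w(u)]$. The definitions of $p$ and $\kappa$ give $K=8p\kappa^2/\eta$. Substituting these four facts into \eqref{eq:point} proves the lemma. \qed

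\subsection{Proof of Lemma~\ref{lem:bin}}
\emph{Widths.} The sequence $\rho_n$ is decreasing, $\rho_n\le3/N$ for $n>N^2$, and
\[
\sum_{n=1}^{N^2}\rho_n\le N+N\int_0^1\sqrt{2\log(e+1/y)/y}\,dy=O(N).
\]
By \eqref{eq:opt}, the first $N^2+1$ submissions of each bid contribute $O(N)$ to $\cW$, and each later submission contributes $O(1/N)$. Thus $\cW=O(N^2+T/N)$.

\emph{Violations.} Fix an interior bid $b$. Each bid is chosen independently of the current HOB. The successive win indicators at $b$ are therefore an initial segment of an i.i.d.\ Bernoulli$(G(b))$ sequence. Let $S_n$ be the centered partial sums of this sequence. For $m=1,2,4,\dots$, put
\[
\Xi_{b,m}=\max_{m\le n<2m}\big(|S_n|/n-\rho_n\big)_+,\qquad \mu_m=m/N^2 .
\]
Then $\zeta_t(b)\le\Xi_{b,m}$ whenever $b$ has been submitted between $m$ and $2m-1$ times before round $t$, and $\zeta_t(b)=0$ while $b$ is untried. For $y\ge0$, Lemma~\ref{lem:conc}(i) gives
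\[
\Pb(\Xi_{b,m}>y)\le\Pb\Big(\max_{n\le2m}|S_n|>m(\rho_{2m}+y)\Big)\le2e^{-m(\rho_{2m}+y)^2}\le4\mu_me^{-\mu_m}e^{-my^2},
\]
where the last step uses $m\rho_{2m}^2\ge\log\frac1{2\mu_m}+\mu_m$. Integrating this tail bound yields
\[
\E[\Xi_{b,m}]\le\frac4N\sqrt{\mu_m}\,e^{-\mu_m},\qquad m\,\E[\Xi_{b,m}^2]\le4\mu_me^{-\mu_m}.
\]
The $\mu_m$ form a geometric sequence of ratio $2$. Hence the sums of these two bounds over $m$ are $O(1/N)$ and $O(1)$, respectively.

A bid is submitted at most once at each value of its count, so $\cV\le\sum_{b,m}m\,\E[\Xi_{b,m}^2]=O(N)$. Since $b_t^\circ$ is deterministic, $\E[\zeta_t(b_t^\circ)]\le\max_b\sum_m\E[\Xi_{b,m}]=O(1/N)$. This gives the bound on $\cV^\circ$. \qed

\subsection{Proof of Lemma~\ref{lem:cens}}
For each $a$, the HOBs in the successive rounds with $b_\tau\le a$ are an initial segment of an i.i.d.\ sequence. Apply Lemma~\ref{lem:conc}(ii) with a union bound over pairs $(a,a')$ and sample sizes $n\le T$. With probability at least $1-1/T$, we get $G\in\mathcal C_t$ for all $t$. Thus $\cV,\cV^\circ\le1$, and the failure event contributes at most $4$ to $\cW$. We work on the good event from now on.

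Take $F\in\mathcal C_t$ and $a<a'$ with $n=n_t(a)\ge1$. Write $P=G(a')-G(a)$ and $y=|F(a')-F(a)-P|$. Applying \eqref{eq:cens} to both $F$ and $G$ gives
\[
y\le\sqrt{2\ell/n}\,\big(2\sqrt P+\sqrt y\big)+2\ell/n\le2\sqrt{2P\ell/n}+y/2+3\ell/n,
\]
and hence
\begin{equation}\label{eq:incr}
y\le6\sqrt{P\ell/n}+6\ell/n .
\end{equation}

Consider a round with $n_t(b_t)\ge1$, and put $m_a=G(a+1/N)-G(a)$. Group the grid points $a\in[b_t,1)$ by the value of $\lfloor\log_2n_t(a)\rfloor$. Since $n_t$ is nondecreasing, this gives at most $1+\log_2T$ runs of consecutive points. Within a run, $n_t$ varies by a factor of at most $2$. The reciprocals of the counts at the left ends of the runs sum to at most $4/n_t(b_t)$.

Apply \eqref{eq:incr} to the union of the cells $(a,a+1/N]$ in each run, and add the results. Since $F(1)=G(1)$, the Cauchy--Schwarz inequality gives
\[
|F(b_t)-G(b_t)|\le6\sqrt{2\ell(1+\log_2T)\sum_{a\ge b_t}\frac{m_a}{n_t(a)}}+\frac{24\ell}{n_t(b_t)} .
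\]
The width of the band at $b_t$ is at most twice this bound.

Round $t$ increases $n_t(a)$ by one for every $a\ge b_t$. Summing over the rounds with $n_t(b_t)\ge1$, we therefore have
\[
\sum_t\sum_{a\ge b_t}\frac{m_a}{n_t(a)}\le1+\log T,\qquad\sum_t\frac1{n_t(b_t)}\le(N+1)(1+\log T).
\]
There are at most $N+1$ other rounds. By \eqref{eq:opt} and Cauchy--Schwarz, $\cW=O(\sqrt{T\log^3T}+N\log^2T)=O(\sqrt{T\log^3T})$. \qed

\subsection{Proofs of Corollaries~\ref{cor1} and~\ref{cor2}}
Set $\ell=\log(12T^3)$ and $\gamma=1+\sqrt\ell$. Consider a deterministic set of rounds with independent responses $y_\tau\in[0,1]$ of mean $\varphi_*^\top x_\tau$. Let $\Sigma=I+\sum_\tau x_\tau x_\tau^\top$ and $\widehat\varphi=\Sigma^{-1}\sum_\tau y_\tau x_\tau$. For each fixed $x$, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:ridge}
|(\widehat\varphi-\varphi_*)^\top x|\le\gamma\|x\|_{\Sigma^{-1}} .
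\end{equation}
Indeed, the error equals $\sum_\tau(x^\top\Sigma^{-1}x_\tau)(y_\tau-\E y_\tau)-x^\top\Sigma^{-1}\varphi_*$. The squared coefficients sum to at most $\|x\|^2_{\Sigma^{-1}}$, so Lemma~\ref{lem:conc}(i) bounds the sum. The last term is at most $\|x\|_{\Sigma^{-1}}$ in absolute value.

\begin{proof}[Proof of Corollary~\ref{cor1}]
Take $\delta_1=1$. For $t\ge2$, form $\Sigma_t$ and $\widehat\varphi_t$ from the responses $M_\tau$, $\tau<t$. Since $\sum_{\tau<t}\|x_\tau\|^2_{\Sigma_t^{-1}}\le d$, the deterministic set
\[
I_t=\big\{\tau<t:\|x_\tau\|_{\Sigma_t^{-1}}^2\le2d/(t-1)\big\}
\]
has at least $(t-1)/2$ elements. Let $\hG_t$ be the empirical CDF of the points $M_\tau+\widehat\varphi_t^\top(x_t-x_\tau)$, $\tau\in I_t$, and put
\[
h_t=\gamma\big(\|x_t\|_{\Sigma_t^{-1}}+\sqrt{2d/(t-1)}\big).
\]
If \eqref{eq:ridge} holds at $x_1,\dots,x_t$, each of these points is within $h_t$ of $\varphi_*^\top x_t+\nu_\tau$. The latter points are i.i.d.\ with CDF $G_t$. By Lemma~\ref{lem:conc}(iii), their empirical CDF is uniformly within $\sqrt{\ell/(t-1)}\le h_t$ of $G_t$, except with probability $2e^{-\ell}$.

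The total failure probability is at most $(2T+2)e^{-\ell}\le1/T$. So Abstraction~\ref{abs1} holds with $\delta_t=\min\{1,h_t\}$. Lemma~\ref{lem:ell} and Cauchy--Schwarz give $\sum_t\delta_t=O(\sqrt{dT}\log T)$, and Theorem~\ref{thm1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
We may assume $d\le T$. Let $h=(d/T)^{1/3}$ and $N=\lceil1/h\rceil$. Call round $t$ exploratory if $\|x_t\|_{\Sigma^{-1}}>h$, where $\Sigma$ is formed from the earlier exploratory rounds. The set of such rounds is deterministic, and by Lemma~\ref{lem:ell} it has at most $2d\log(1+T)/h^2$ elements. In these rounds bid uniformly on $[0,1]$, so that the response $1-W_t$ has mean $\E[M_t]=\varphi_*^\top x_t$.

In any other round, let $\widehat m_t$ be the ridge prediction from these responses, clipped to $[0,1]$. By \eqref{eq:ridge}, $|\widehat m_t-\varphi_*^\top x_t|\le\gamma h$ in all such rounds, except with probability $2Te^{-\ell}$. Give the bid $b$ the label $k=\lfloor(b-\widehat m_t)/h\rfloor\in\{-N,\dots,N\}$. Then $|G_t(b)-Q(kh)|\le L(\gamma+1)h$.

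Let $\hG_t(b)$ be the winning frequency in the $n$ earlier non-exploratory rounds whose submitted bid had label $k$. Apply Lemma~\ref{lem:conc}(i) to the martingale differences $W_\tau-G_\tau(b_\tau)$ along those rounds, with a union bound over $k$ and $n$. This verifies Abstraction~\ref{abs2} with
\[
\delta_t(b)=\min\big\{1,\sqrt{2\ell/n}+2L(\gamma+1)h\big\},
\]
read as $1$ when $n=0$. Moreover, $\sum_t\delta_t(b_t)=O(N+\sqrt{\ell NT}+L\gamma hT)$. Apply Theorem~\ref{thm3} to the non-exploratory rounds and add the cost of exploration. Every term is $O(Ld^{1/3}T^{2/3}\log T)$.
\end{proof}

\section{Proofs of Lower Bounds}

\subsection{Proof of Theorem~\ref{thm2}}

As in \cite{WHZ}, we use an HOB density with two bumps. Let $F_1$ and $F_2$ be the uniform CDFs on $[0,\frac18]$ and $[\frac{19}{64},\frac5{16}]$, and let $G^\alpha=\alpha F_1+(1-\alpha)F_2$. Take $\alpha,v\in[\frac38,\frac58]$. Then $G^\alpha$ is $40$-Lipschitz.

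The payoff $G^\alpha(b)(v-b)$ has derivative $8\alpha(v-2b)>0$ on the first bump, derivative at least $\frac{24}{16}-1>0$ on the second, and is decreasing elsewhere. Call a bid \emph{low} if $b\le\frac{19}{64}$, and \emph{high} otherwise. The best high payoff minus the best low payoff is
\[
\Gamma(\alpha,v)=v-\tfrac5{16}-\alpha\big(v-\tfrac18\big).
\]
In particular, $\Gamma(\alpha,\frac12)=\frac38(\frac12-\alpha)$ and $\Gamma(\frac12,v)=\frac12(v-\frac12)$. A bid of the wrong type loses at least $|\Gamma|$. Below, $v_{t,0}=0$ and $v_{t,1}\sim\mathrm{Bernoulli}(v_t)$ is independent of $M_t$. It suffices to prove the two terms of the bound separately.

\paragraph{The HOB term.} Let $v_t=\frac12$ and $\hG_t=G^{1/2}$. Let $G_t=G^{1/2+\sigma_t\delta_t/8}$, with independent uniform signs $\sigma_t$. Then $|\hG_t-G_t|=\frac{\delta_t}8(F_1-F_2)$, while both $G_t$ and $1-G_t$ are at least $\frac38(F_1-F_2)$. So \eqref{eq:bern} and Abstraction~\ref{abs1} hold. The bid $b_t$ is independent of $\sigma_t$, so it has the wrong type with probability $\frac12$. The regret averaged over the signs is at least $\frac3{128}\sum_t\delta_t$.

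\paragraph{The value term.} We adapt the construction of \cite{LWZ}. Let $G_t=\hG_t=G^{1/2}$ and $m=d-1$. Let $K\ge1$ be the largest integer with $K9^{K-1}\le T/m^2$. Then $mK\le T$. Also $18^K\ge(K+1)9^K>T/d^2$, which gives $K\ge\frac14\log(e+T/d^2)$. Put
\[
n=\Big\lfloor\frac T{mK}\Big\rfloor,\qquad \epsilon=\frac1{12}\sqrt{\frac{mK}T},\qquad\text{so that}\quad\epsilon\sqrt m\,3^K\le\frac14 .
\]
Draw independent uniform signs $\sigma_{ik}$ for $i\le m$ and $k\le K$. Index the coordinates by $0,\dots,m$ and set
\[
\theta_*(0)=\frac34,\qquad\theta_*(i)=\frac1{\sqrt m}\sum_{k=1}^K\sigma_{ik}3^{-k}.
\]
Then $\|\theta_*\|_2^2\le\frac9{16}+\frac14<1$.

Split time into blocks $(i,k)$ of length $n$, in lexicographic order, and use the zero context in any leftover rounds. In block $(i,k)$ the context has two nonzero coordinates:
\[
x(0)=\frac43\Big(\frac12-\epsilon\sum_{j<k}\sigma_{ij}3^{k-j}\Big),\qquad x(i)=\epsilon\sqrt m\,3^k .
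\]
We have $0\le x(0)\le\frac56$ and $x(i)\le\frac14$, so $\|x\|_2\le1$. Given the signs, all contexts are fixed in advance. The value in this block is
\[
v=\frac12+\epsilon\sum_{j\ge k}\sigma_{ij}3^{k-j}\in\Big[\frac38,\frac58\Big],\qquad\text{and}\quad\sigma_{ik}\Big(v-\frac12\Big)\ge\frac\epsilon2 .
\]
So $\sigma_{ik}$ determines the correct type of bid, and a mistake costs at least $\epsilon/4$.

Reveal $v_{t,1}$ after every round, which can only help the bidder. Fix all signs except $\sigma_{ik}$. Flipping this sign changes no context up to the end of block $(i,k)$. Over the same period it changes the value only in the blocks $(i,j)$ with $j\le k$, by $2\epsilon3^{j-k}$. Two Bernoulli laws with means $v,v'\in[\frac38,\frac58]$ have KL divergence at most $5(v-v')^2$. The divergence between the two laws of the observations in this period is therefore at most
\[
5n\sum_{j\le k}4\epsilon^29^{j-k}\le23n\epsilon^2<\tfrac12 .
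\]
By Pinsker's inequality, their total variation distance is at most $\frac12$. Averaged over $\sigma_{ik}$, each bid in block $(i,k)$ has the wrong type with probability at least $\frac14$. The average regret is thus at least
\[
mKn\cdot\frac{\epsilon}{16}\ge\frac{T\epsilon}{32}=\frac{\sqrt{mKT}}{384}=\Omega(\sqrt{DT}).
\]
In both constructions, some fixed choice of the signs attains the average. \qed

\begin{remark}\label{rem:lin}
Let $\mu<\frac14$ be the mean of $G^{1/2}$. For $d\ge3$, carry out the last construction in dimension $d-1$. Append the coordinate $\mu$ to every context and the coordinate $0$ to $\theta_*$. The contexts stay in the unit ball, and the HOB now follows the linear model with $\varphi_*$ equal to the last basis vector. So $\Omega(\sqrt{DT})$ also holds in the setting of Corollary~\ref{cor1}.
\end{remark}

\subsection{The Remaining Term in Theorem~\ref{thm4}(a)}\label{app:kl}

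This is the argument of \cite{KL}. Let $v_{t,1}=1$ and $v_{t,0}=0$. Define $G^{(0)}(b)$ to be $\frac43b$ on $[0,\frac14]$, $\frac1{4(1-b)}$ on $[\frac14,\frac12]$, and $b$ on $[\frac12,1]$. Every bid then has payoff at most $\frac14$, with equality on $[\frac14,\frac12]$.

Split $[\frac14,\frac12]$ into $n=\lceil4T^{1/3}\rceil$ equal intervals. Obtain $G^{(j)}$ from $G^{(0)}$ by adding, on the $j$th interval, a tent with slopes $\pm\frac14$ and height $h=\frac1{32n}$. This is a CDF, because $G^{(0)}$ has slope at least $\frac49$ there. Under $G^{(j)}$, any bid outside the interior of the $j$th interval loses at least $h/2$.

Let $T_j$ count the bids in that interior, and let $\E^{(j)}$ denote expectation under $G^{(j)}$. With binary feedback, the KL divergence of the law of the observations under $G^{(0)}$ from that under $G^{(j)}$ is at most $5h^2\,\E^{(0)}[T_j]$. Pinsker's and Jensen's inequalities give
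\[
\frac1n\sum_{j=1}^n\E^{(j)}[T_j]\le\frac Tn+T\sqrt{\frac{5h^2T}{2n}}\le\frac T2 .
\]
For some $j$, the regret is therefore at least $hT/4=\Omega(T^{2/3})$. \qed

\section{Auxiliary Lemmata}

Both lemmas below are standard.

\begin{lemma}[Elliptical potential]\label{lem:ell}
Let $A_0=\lambda I$ with $\lambda\ge1$, and let $A_t=A_{t-1}+z_tz_t^\top$ with $\|z_t\|_2\le1$. Then
\[
\frac12\sum_{t=1}^T\|z_t\|_{A_{t-1}^{-1}}^2\le\sum_{t=1}^T\|z_t\|_{A_t^{-1}}^2\le d\log\Big(1+\frac T{\lambda d}\Big).
\]
\end{lemma}
\begin{proof}
The first inequality follows from $A_t\preceq2A_{t-1}$. For the second, note that
\[
\|z_t\|_{A_t^{-1}}^2=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}} .
\]
Sum over $t$ and use $\det A_T\le(\lambda+T/d)^d$.
\end{proof}

\begin{lemma}[Concentration inequalities]\label{lem:conc}
Let $y,\ell>0$.
\begin{enumerate}
\item[(i)] (Hoeffding--Azuma, maximal form.) Let $(S_k)$ be a martingale with $S_0=0$ whose $k$th increment lies in a predictable interval of deterministic length $l_k$. Then $\Pb(\max_{k\le n}|S_k|>y)\le2\exp(-2y^2/\sum_{k\le n}l_k^2)$.
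\item[(ii)] (Bernstein.) The mean $\widehat P$ of $n$ i.i.d.\ Bernoulli$(P)$ variables satisfies $|\widehat P-P|\le\sqrt{2P\ell/n}+\ell/n$ with probability at least $1-2e^{-\ell}$.
\item[(iii)] (DKW \cite{Massart}.) The empirical CDF $F_n$ of $n$ i.i.d.\ samples from any CDF $F$ satisfies $\Pb(\|F_n-F\|_\infty>y)\le2e^{-2ny^2}$.
\end{enumerate}
\end{lemma}

\end{document}
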